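\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\arch}{\mathbf{a}}

\title{The Cost of Carrying Noise in Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many nodes a layered ReLU network needs, and where it needs them, to turn $n$ dimensions of uniform noise into $d>n$ dimensions.
Firstly, for every sequence of layer widths, we give a formula for the best Wasserstein error, tight up to absolute constant factors in the widths and the error. The error is set by a single worst bottleneck.
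Secondly, we show that the smallest network with error $\delta\sqrt{d-n}$ has $\Theta(d+d\ln(d/n)\ln(1/\delta))$ nodes, uniformly over $n<d$ and $\delta\le1/30$. For scalar noise, this improves the dependence on $d$ in the known construction from nearly quadratic to $d\ln d$, and it exceeds by a factor $\ln d$ the bound given by the number of affine pieces of the network.
Lastly, we show that the extra logarithm is the price of carrying values from layer to layer: skip connections into the output remove it, and skip connections from the input do not.
\end{abstract}

\section{Introduction}

A generative network with fewer inputs than outputs has to manufacture the missing coordinates. If the network is layered, it also has to hold on to each finished coordinate until the output is reached. \citet{BT} manufacture coordinates with tent maps, and they reserve $d$ nodes in every layer to carry the results. Does a generator really have to pay for this carrying? If so, how much, and how should its nodes be divided among the layers?

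For fixed output dimension $d$, these questions disappear into constants. In a typical generator, however, $d$ is the large parameter, and here the known bounds are far apart. Take scalar noise, the uniform distribution on the $d$-cube as target, and a small error $\delta$ per coordinate. After optimizing over depth, the results of \citet{BT} place the necessary size between the orders $d\ln(1/\delta)$ and $d^2\ln(1/\delta)/\ln d$. We will see that neither is the answer.

Our networks are fully connected between consecutive layers, have ReLU activations, and may use arbitrary real weights. Unless we say otherwise, the noise is $U_n$ and the target is $U_d$, the uniform distributions on $[0,1]^n$ and $[0,1]^d$, with $1\le n<d$. Error is measured as follows.

\begin{definition}
The \emph{Wasserstein distance} $W(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over couplings of $X\sim\mu$ and $Y\sim\nu$, where $|\cdot|$ is the Euclidean norm. A network $f:\R^n\to\R^d$ with noise $\mu$ and target $\nu$ has \emph{relative error} $\delta$ if $W(f\#\mu,\nu)\le\delta\sqrt{d-n}$.
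\end{definition}

Padding the input with the constant $1/2$ already gives relative error $1/2$, so this is the natural scale. The results are divided into three sections.

\begin{description}
\item[Section \ref{sec:arch}: The widths are given.]\hfill\\
We attach an explicit number $E$ to every sequence of widths. No network with those widths has error below $E/12$, and error $E$ is attained once the hidden widths are multiplied by an absolute constant.

\item[Section \ref{sec:size}: The widths are chosen to minimize size.]\hfill\\
For all $n<d$ and $\delta\le1/30$, the least number of nodes giving relative error $\delta$ is
\[
\Theta\Big(d+d\,\ln\frac dn\,\ln\frac1\delta\Big).
\]
The lower bound holds for every noise distribution and for many targets, including the normal. We also find the cost of limiting the depth or the number of distinct widths. For $d\ge2n$, a generator of optimal order must use $\Omega(\ln(d/n))$ different widths.

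\item[Section \ref{sec:skip}: Connections may skip layers.]\hfill\\
If the output can read every layer, the factor $d\ln(d/n)$ drops to $d-n$. If instead every layer can read the noise, it does not drop at all.
\end{description}

Two lemmas do most of the work and may be useful elsewhere.

\begin{description}
\item[Checkpointing lemma.]\hfill\\
To output many iterates of a map, a network can keep a sparse set of them and fill in the gaps as late as possible. The lemma gives such a schedule for layers of arbitrary unequal widths.

\item[Bottleneck inequality.]\hfill\\
For each $m$ between $n$ and $d$, the layers wider than $m$ must by themselves be able to turn $m$ dimensions of noise into $d$. A layer contributes efficiently only when its width is comparable to $m$, so the network pays again at every scale.
\end{description}

The longer proofs are collected in the appendix.

\subsection{Related Work}

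The closest work is \citet{BT}, from which we take the problem, the tent map curve, and the strategy of covering the range of a network by affine subspaces. Their construction with $N$ nodes and $L$ layers requires $N>dL$. They point out that this comes from carrying values and would vanish given connections between non-adjacent layers. Their lower bound does not charge for carrying.

The space-filling construction was extended to histograms and general bounded targets by \citet{PMB} and \citet{PEB}, and low-dimensional noise for targets on manifolds is studied by \citet{WNWL}. \citet{YLW} give rates for general targets using networks whose width is at least a multiple of $d$. \citet{MTY} ask for the least number of nodes, as we do, and allow unequal widths. Their construction is for $d=2$, and their lower bound sees the architecture only through $N$ and $L$. We know of no earlier lower bound for the cube that is superlinear in $d$ at unrestricted depth, and no matching bounds for arbitrary widths.

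Narrow layers are known to limit the dimension of the generated set \citep{BPB} and the number of affine pieces created by later layers \citep{Mon,STR}. The latter bounds count pieces of the whole network, so for scalar input the relevant dimension is one at every layer. We restart the count at each narrow layer, in a \emph{higher} dimension, and combine the resulting inequalities. \citet{MK} study a different question about skip connections, namely whether one can be absorbed exactly at the same width.

The digit gadget in our construction is the bit extraction of \citet{BMM} and \citet{BHLM}. Recomputing a chain from checkpoints is a classical idea in automatic differentiation \citep{Gri}. The size of a layered network resembles synchronous circuit size, for which \citet{Har} proved an $n\log n$ lower bound, and the cumulative memory cost of \citet{AS}. Those models store bits or pebbles, whereas one of our nodes can hold arbitrarily many bits.

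\subsection{Notation for Architectures}

A network with $h\ge0$ hidden layers is a map
\[
f=A_{h+1}\circ\sigma\circ A_h\circ\cdots\circ\sigma\circ A_1,
\]
where $\sigma(z)=\max\{z,0\}$ acts on each coordinate and $A_j:\R^{n_{j-1}}\to\R^{n_j}$ is affine, with $n_0=n$ and $n_{h+1}=d$. Its \emph{architecture} is $\arch=(n_0,\dots,n_h;d)$ and its \emph{size} is $N=n_0+\dots+n_h+d$. The architecture $K\arch$ has the hidden widths $n_1,\dots,n_h$ multiplied by $K$, with $n$ and $d$ unchanged.

The law of $f(X)$ for $X\sim\mu$ is $f\#\mu$. An \emph{$m$-flat} is an affine subspace of dimension $m$. We write $\log$ for the logarithm to base two. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript says otherwise.

\section{Filling the Cube with a Given Architecture}\label{sec:arch}

Suppose that we are handed a list of widths. How well can a network of that shape approximate $U_d$? The answer depends on the order of the widths as well as on their values.

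\subsection{Constructions by Checkpointing}

We begin with scalar noise. Let $T(y)=2\sigma(y)-4\sigma(y-\frac12)$ be the tent map on $[0,1]$, and let $T^p$ be its $p$th iterate. \citet[Appendix A.1]{BT} show that the curve
\[
\gamma(x)=\big(x,\,T^k(x),\,T^{2k}(x),\,\dots,\,T^{(d-1)k}(x)\big)
\]
satisfies $W(\gamma\#U_1,U_d)\le\sqrt d\,2^{-k}$. If its coordinates are computed from left to right, the early ones are carried through almost the whole network. It is much cheaper to compute the middle coordinate first and discard everything passed on the way.

\begin{theorem}\label{thm:warm}
If $d$ is a power of two, then $\gamma$ is computed exactly on $[0,1]$ by a network with $\frac32dk\log d$ hidden nodes.
\end{theorem}

\begin{proof}
At the start of stage $r=0,\dots,\log d-1$, we hold the $2^r$ values $T^{idk/2^r}(x)$, $0\le i<2^r$. Carry each with one node per layer, and apply $T$ to a copy of each with two more nodes per layer. After $dk/2^{r+1}$ layers we have the values needed for the next stage. Each stage uses $3\cdot2^r\cdot dk/2^{r+1}=\frac32dk$ nodes.
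\end{proof}

In a general architecture, a narrow layer limits how many checkpoints can get past it. The layers after it must then do the remaining work. The next definition measures how much they can do.

\begin{definition}
Layer $\ell\in\{0,\dots,h\}$ is a \emph{bottleneck} if $n_\ell<d$ and $n_\ell\le n_j$ for all $\ell<j\le h$. Put
\[
E_\ell=\sqrt{d-n_\ell}\;\prod_{j=\ell+1}^{h}\Big(\frac{e\,n_j}{n_\ell}\Big)^{-n_\ell/(d-n_\ell)},
\qquad
E(\arch)=\max_{\ell\text{ a bottleneck}}E_\ell .
\]
\end{definition}

A narrowest layer is always a bottleneck, so the maximum is defined.

\begin{theorem}\label{thm:upper}
For every architecture $\arch$, there is a network $f$ with architecture $140\arch$ such that
\[
W(f\#U_n,U_d)\le E(\arch).
\]
\end{theorem}

The construction departs from Theorem \ref{thm:warm} in two ways. It uses binary digits in place of tent maps, so that several inputs can contribute to one new coordinate; this matters when $d-n$ is small. It also moves checkpoints at two speeds. One leading checkpoint per input receives a constant share of each layer and advances by $\beta_t$ digits, while the others advance by at most $\alpha_t$. The leaders let us match the exponent in $E(\arch)$ exactly.

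\begin{lemma}[Checkpointing]\label{lem:check}
Let $k\ge1$ be an integer and $P=\lceil(d-n)k/n\rceil$. Let $\alpha_t,\beta_t$, for $1\le t\le h$, be positive integers with $\sum_t\beta_t\ge P$. Put
\[
R_0=0,\qquad R_t=\alpha_1+\dots+\alpha_t,\qquad C_t=\min\Big\{4d,\;n+\frac{2dk}{R_{t-1}+2}\Big\}.
\]
There is a network with $h$ hidden layers and relative error $2^{-k-1}$ whose $t$th hidden layer, counted from the output, has at most $n2^{\beta_t+1}+C_t2^{\alpha_t+1}$ nodes.
\end{lemma}

To prove Theorem \ref{thm:upper}, we work backward from the output and choose each speed as large as the width allows. We then show that a layer too narrow for its $C_t$ checkpoints would be a bottleneck with $E_\ell>E(\arch)$.

\subsection{Lower Bounds from Bottlenecks}

Our lower bounds use only one property of the target. Call a distribution on $\R^d$ \emph{diffuse} if, for each $1\le c<d$, its orthogonal projection onto every $c$-dimensional subspace has density at most $2^{c/2}$.

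The theorem of \citet{Ball} says that a central section of the unit cube of codimension $c$ has volume at most $2^{c/2}$. Parallel sections are no larger, by the Brunn--Minkowski inequality. Thus $U_d$ is diffuse. So is the standard normal, whose projections have density at most $(2\pi)^{-c/2}$.

The following is a version of the dimension gap theorem of \citet{BT} with an absolute constant.

\begin{lemma}\label{lem:flats}
If $\nu$ is diffuse and $\mu$ is supported on a union of $M$ flats of dimension $m$, where $1\le m<d$, then
\[
W(\mu,\nu)\ge\tfrac1{12}\sqrt{d-m}\;M^{-1/(d-m)}.
\]
\end{lemma}

We pair it with the usual count of affine pieces. For $w\ge m$, any $w$ hyperplanes cut a convex region of $\R^m$ into at most $\sum_{i\le m}\binom wi\le(ew/m)^m$ full-dimensional cells. Apply this to each layer in turn, inside each cell where the earlier layers are affine. The closures of the final cells cover $\R^m$. Hence a network with $m$ inputs and hidden widths $w_j\ge m$ has its range in a union of at most
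\begin{equation}\label{eq:count}
\prod_j(ew_j/m)^m
\end{equation}
flats of dimension $m$. The point is to apply this count to a final segment of the network.

\begin{theorem}\label{thm:lower}
For every network $f$ with architecture $\arch$, every noise distribution $\mu$, and every diffuse target $\nu$,
\[
W(f\#\mu,\nu)\ge E(\arch)/12.
\]
\end{theorem}

\begin{proof}
The layers after a bottleneck $\ell$ form a network with $n_\ell$ inputs whose range contains that of $f$. By \eqref{eq:count} and Lemma \ref{lem:flats}, the error is at least $E_\ell/12$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} show that, up to a constant factor in the widths, single bottlenecks are the only obstacles to filling the cube. To compare different architectures, we restate the lower bound in terms of a threshold on the width.

\begin{lemma}[Bottleneck inequality]\label{lem:bottle}
Suppose $W(f\#\mu,\nu)\le\eps$ with $\nu$ diffuse. Then for every real $m\in[n,d)$,
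\begin{equation}\label{eq:bottle}
\sum_{1\le j\le h:\;n_j>m}m\ln\frac{e\,n_j}{m}\;\ge\;(d-m)\ln\frac{\sqrt{d-m}}{12\eps}.
\end{equation}
\end{lemma}

\begin{proof}
For integer $m$, let $\ell\le h$ be the last layer with $n_\ell\le m$. Regard the layers after $\ell$ as a network with $m$ inputs, some possibly unused, and apply \eqref{eq:count} and Lemma \ref{lem:flats}. This gives \eqref{eq:bottle} with the sum restricted to $j>\ell$, and the other terms are positive.

For real $m$, we may assume that the right side is positive. Replacing $m$ by $\lfloor m\rfloor$ cannot decrease it. The same replacement preserves the index set on the left and cannot increase any term, since $x\ln(ew/x)$ is increasing on $(0,w]$.
\end{proof}

\section{Minimizing the Number of Nodes}\label{sec:size}

Which architecture reaches a given error with the fewest nodes? By the previous section, this is now a question about sequences of integers.

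\subsection{Unrestricted Architectures}

A good choice gives the $t$th layer from the output a width of about $\min\{d,dk/t\}$, where $k$ is the number of digits wanted per coordinate. The size is then a harmonic sum.

\begin{theorem}\label{thm:sizeupper}
For $n<d$ and $0<\delta\le1/2$, there is a network with relative error $\delta$ and size $O(d+d\ln(d/n)\ln(1/\delta))$.
\end{theorem}

\begin{proof}
Let $k=\lceil\log(1/\delta)\rceil$ and $P=\lceil(d-n)k/n\rceil$. Let $\arch$ have $P$ hidden layers whose widths, counted from the output, are
\begin{equation}\label{eq:horn}
w_1=d,\qquad w_t=\min\Big\{d,\Big\lceil\frac{dk}{t-1}\Big\rceil\Big\}\quad(2\le t\le P).
\end{equation}
All of these exceed $n$. Every bottleneck of width $m$, including the input, is followed by at least $(d-m)k/m$ hidden layers, each with $en_j/m\ge2$. Thus $E(\arch)\le\sqrt{d-n}\,2^{-k}$, and Theorem \ref{thm:upper} applies. Finally,
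\[
\sum_{t=2}^Pw_t\le\sum_{u=1}^{P-1}\min\Big\{d,\frac{2dk}u\Big\}\le\sum_{u=1}^{P-1}\frac{3dk}{k+u}\le3dk\ln\frac{k+P-1}k\le3dk\ln\frac dn.\qedhere
\]
\end{proof}

A matching lower bound cannot come from the number of affine pieces of $f$ alone. Indeed, $T^{(d-1)k}$ has as many pieces as $\gamma$ and needs fewer than $2dk$ hidden nodes. We instead use \eqref{eq:bottle} at all scales together.

\begin{theorem}\label{thm:sizelower}
For any noise distribution on $\R^n$ and any diffuse target on $\R^d$, a network with relative error $\delta$ has at least
\[
\frac12\,d\,\ln\frac dn\,\ln\frac1{15\delta}
\]
hidden nodes.
\end{theorem}

\begin{proof}
Put $\eps=\delta\sqrt{d-n}$ and $\Lambda=\ln(1/(12\delta))$. Integrate \eqref{eq:bottle} against $\mathrm dm/m$ over $[n,d)$, and add one more copy of \eqref{eq:bottle} at $m=n$. On the left, a hidden layer of width $w\le n$ contributes nothing, and one of width $w>n$ contributes at most
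\[
n\ln\frac{ew}n+\int_n^w\ln\frac{ew}m\,\mathrm dm=2w-n.
\]
So the left side is at most twice the number of hidden nodes.

The right side of \eqref{eq:bottle} equals $(d-n)\Lambda$ at $m=n$. In general it equals
\[
(d-m)\Lambda-\frac{d-m}2\ln\frac{d-n}{d-m}\;\ge\;(d-m)\Lambda-\frac d{2e},
\]
because $y\ln(z/y)\le z/e$ for $y,z>0$. Since
\[
(d-n)+\int_n^d\frac{d-m}m\,\mathrm dm=d\ln\frac dn,
\]
the total on the right is at least $d\ln(d/n)(\Lambda-\frac1{2e})$. The theorem follows from $12e^{1/(2e)}<15$.
\end{proof}

Every network also has $d$ output nodes, so the two theorems match for all $\delta\le1/30$. When $n=1$ and $d$ is a power of two, the simple network of Theorem \ref{thm:warm} is within a factor $3/(\ln2)^2<6.3$ of optimal as $\delta\to0$.

The same logarithm appears for the normal distribution and for bit extraction.

\begin{corollary}\label{cor:other}
\textup{(i)} Fix $\delta\le1/30$ and let $d\ge2n$. The least size that generates the standard normal on $\R^d$ from $U_n$ with relative error $\delta$ is $\Theta_\delta(d\ln(d/n))$.

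\textup{(ii)} For $D\ge2$, every network $\R\to\R^D$ whose range contains $\{0,1\}^D$ has size $\Omega(D\ln D)$. Size $O(D\ln D)$ suffices to map each multiple of $2^{-D}$ in $[0,1)$ to its $D$ binary digits.
\end{corollary}

\subsection{Restricted Depth and Restricted Widths}

A limit on depth adds one term to the formula. The new term is the one that the lower bound of \citet{BT} detects.

\begin{theorem}\label{thm:depth}
Let $\delta\le1/30$ and $1\le h\le\frac{d-n}n\ln\frac1{12\delta}$, and put
\[
G(\delta)=d+d\ln\frac dn\ln\frac1\delta+nh\,\delta^{-\frac{d-n}{nh}}.
\]
The least size of a network with at most $h$ hidden layers and relative error $\delta$ is $O(G(\delta))$ and $\Omega(G(15\delta))$.
\end{theorem}

The architecture \eqref{eq:horn} widens gradually. The next result prices the alternative of widening in a few jumps.

\begin{theorem}\label{thm:widths}
Let $\delta\le1/30$, let $s$ be an integer with $1\le s\le\log(d/n)$, and put $\lambda=(d/n)^{1/s}$. Among networks whose hidden layers have at most $s$ distinct widths, the least size giving relative error $\delta$ is
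\[
\Theta\Big(\frac{s\lambda}{\ln(e\lambda)}\,d\,\ln\frac1\delta\Big).
\]
\end{theorem}

For $n=s=1$ this is $\Theta(d^2\ln(1/\delta)/\ln d)$. The nearly quadratic size of the earlier construction is therefore unavoidable at constant width. At the other extreme, since $s=\ln(d/n)/\ln\lambda$, the unrestricted optimum is reached up to a constant factor only when $\lambda=O(1)$, that is, when $s=\Omega(\ln(d/n))$.

\section{From Carrying to Skipping}\label{sec:skip}

We have attributed the logarithm to carrying. To test this, we can let some values travel for free. A network has \emph{output skips} if its output is an affine function of all earlier nodes. It has \emph{input skips} if every layer, including the output, may read the input in addition to the preceding layer. The second model covers generators that inject their $n$ noise coordinates at different depths. Size is still the number of nodes.

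\begin{theorem}\label{thm:skip}
Let $n<d$ and $\delta\le1/30$. The least size giving relative error $\delta$ is
\begin{enumerate}
\item[\textup{(i)}] $\Theta(d+(d-n)\ln(1/\delta))$ with output skips, and also with arbitrary forward connections;
\item[\textup{(ii)}] $\Theta(d+d\ln(d/n)\ln(1/\delta))$ with input skips.
\end{enumerate}
\end{theorem}

Thus for $d\ge2n$, skip connections save a factor of order exactly $\ln(d/n)$, and those leading into the output already provide the whole saving.

\section{Conclusions and Future Work}

For $d\ge2n$ and small $\delta$, each doubling of the dimension on the way from $n$ to $d$ costs a layered generator about $d\ln(1/\delta)$ nodes. The early doublings cost as much as the late ones, because their few coordinates must hold the digits of all $d$ outputs.

Our bounds leave the leading constant open. Likewise, Theorems \ref{thm:upper} and \ref{thm:lower} compare $\arch$ with $140\arch$, and do not determine the error of one fixed architecture up to a constant factor. Progress on either question would seem to need a sharper count than \eqref{eq:count}.

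The general construction also uses steep ramps, while Theorem \ref{thm:warm} uses weights of absolute value at most $4$. It would be interesting to know how $E(\arch)$ must change under a bound on the weights, and whether trained generators find anything resembling a checkpoint schedule.

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma \ref{lem:check}}\label{app:check}

We identify the values that the output needs, schedule their computation using step gates, and then remove the step gates. For $x\in[0,1)$, let $x^{(p)}$ be the fractional part of $2^px$. We call $p$ a \emph{position}.

\paragraph{The output.}
Concatenate the first $P$ binary digits of each of the inputs $x_1,\dots,x_n$. Since $nP\ge(d-n)k$, we can cut $d-n$ consecutive blocks of $k$ digits from the start of this string. Read each block as a binary fraction and add $2^{-k-1}$. Let $g(x)$ consist of these $d-n$ numbers together with $x_1^{(P)},\dots,x_n^{(P)}$.

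For $x\sim U_n$, the coordinates of $g(x)$ are independent. The last $n$ are uniform on $[0,1]$, and the others are uniform on the midpoints of the dyadic intervals of length $2^{-k}$. Adding independent uniform variables on $[-2^{-k-1},2^{-k-1}]$ to the latter gives exactly $U_d$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ideal}
W(g\#U_n,U_d)\le2^{-k}\sqrt{(d-n)/12}<2^{-k-1}\sqrt{d-n}.
\end{equation}

The digits $p+1,\dots,q$ of $x_i$ form the binary fraction $x_i^{(p)}-2^{p-q}x_i^{(q)}$. Hence $g$ is an affine function of the values $x_i^{(q)}$ with $q\in S_i$, where
\[
S_i=\{0,P\}\cup\{q\in\{0,\dots,P\}:k\text{ divides }(i-1)P+q\}.
\]
We will use the bounds
\begin{equation}\label{eq:S}
|S_i|\le\frac Pk+3\le\frac dn+3\le\frac{4d}n,\qquad nP\le(d-n)k+n\le dk.
\end{equation}

\paragraph{The gadget.}
Let $H(z)=\mathbf 1[z\ge0]$. An \emph{$a$-gadget} at $y\in[0,1)$ consists of the gates $\sigma(y)$ and $H(y-i2^{-a})$ for $0<i<2^a$, all in one layer. For every integer $0\le b\le a$, the value
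\[
y^{(b)}=2^b\sigma(y)-\sum_{0<i<2^b}H(y-i2^{-b})
\]
is a linear function of these gates. So an $a$-gadget at position $p$ makes all of the positions $p,\dots,p+a$ available to the next layer.

\paragraph{The schedule.}
We follow each needed position $q$ backward through the network. Its binary digits are cleared one at a time, least significant first, so that nearby positions merge. Given an integer $R\ge0$, define $r\ge0$ by $2^r-1\le R\le2^{r+1}-2$, and put
\[
\phi(q,R)=2^r\lfloor q/2^r\rfloor-q_r\,(R-2^r+1),\qquad q_r=\lfloor q/2^r\rfloor\bmod2 .
\]
Then $\phi(q,0)=q$ and $\phi(q,R)\ge0$. Increasing $R$ by one decreases $\phi$ by $q_r\in\{0,1\}$. This remains true when $r$ increases, because $2^{r+1}\lfloor q/2^{r+1}\rfloor=2^r\lfloor q/2^r\rfloor-q_r2^r$. Moreover, $\phi(q,R)$ depends on $q$ only through $\lfloor q/2^r\rfloor$, so
\begin{equation}\label{eq:merge}
\big|\{\phi(q,R):0\le q\le P\}\big|\le1+\frac P{2^r}\le1+\frac{2P}{R+2}.
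\end{equation}

For $0\le t\le h$, define the leading position $F_t$ and the checkpoint $z_t(q)$ by
\[
F_t=\max\{0,P-\beta_1-\dots-\beta_t\},\qquad z_t(q)=\min\{F_t,\phi(q,R_t)\}.
\]
For $0\le q\le P$ we have $z_0(q)=q$, $z_h(q)=0$, and $z_t(q)\le z_{t-1}(q)$. There are two cases for each $t\ge1$.
\begin{itemize}
\item If $z_t(q)=F_t$, then $z_{t-1}(q)\le F_{t-1}\le z_t(q)+\beta_t$.
\item Otherwise $z_t(q)=\phi(q,R_t)$, and $z_{t-1}(q)\le\phi(q,R_{t-1})\le z_t(q)+\alpha_t$.
\end{itemize}

In the $t$th layer from the output, place one gadget at $x_i^{(p)}$ for each $i$ and each $p\in z_t(S_i)$. Use a $\beta_t$-gadget if $p=F_t$, and an $\alpha_t$-gadget otherwise. The layer $t=h$ reads only the inputs. By the two cases above, layer $t$ supplies every position in $z_{t-1}(S_i)$. The network is therefore well defined, and its output layer can compute $g$.

Layer $t$ has at most $n$ gadgets of the first kind. By \eqref{eq:S} and \eqref{eq:merge}, the number of the second kind is at most
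\[
n\min\Big\{\frac{4d}n,\;1+\frac{2P}{R_t+2}\Big\}\le C_t.
\]

\paragraph{Removing the steps.}
Replace each $H(z)$ by the ramp $\sigma(z/\eta+1)-\sigma(z/\eta)$, and call the resulting ReLU network $f_\eta$. An $a$-gadget now has $2^{a+1}-1$ nodes, which gives the stated widths.

The ramp agrees with $H$ outside $(-\eta,0)$. So for each $x\in[0,1)^n$, induction over the layers shows that $f_\eta(x)=g(x)$ for all small enough $\eta$. The ramp takes values in $[0,1]$, so the gadget inputs and the outputs of $f_\eta$ are bounded uniformly in $x$ and $\eta$, again by induction. Dominated convergence gives $\mathbb E|f_\eta(x)-g(x)|\to0$. Since the last inequality in \eqref{eq:ideal} is strict, a small enough $\eta$ proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Unused nodes can always be added, so it is enough to bound the widths from above. We may also assume that $n\le n_j$ for all $j$. If not, let $\ell$ be a narrowest layer, carry $n_\ell$ of the inputs to it unchanged, and work with $(n_\ell,\dots,n_h;d)$. The bottlenecks of this shorter architecture are bottlenecks of $\arch$ with the same values, so $E$ does not increase.

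Write $E=E(\arch)$ and $k=\lfloor\log(\sqrt{d-n}/E)\rfloor$, so that
\begin{equation}\label{eq:k}
2^{-k-1}\sqrt{d-n}<E\le2^{-k}\sqrt{d-n}.
\end{equation}
If $k\le0$, the map $x\mapsto(x,\frac12,\dots,\frac12)$ has error at most $\frac12\sqrt{d-n}<E$. Assume then that $k\ge1$, and let $w_t=n_{h+1-t}$. By \eqref{eq:k}, it suffices to choose speeds in Lemma \ref{lem:check} for which layer $t$ has at most $140w_t$ nodes.

\paragraph{The leading checkpoints.}
The input is a bottleneck, and $E_0\le E$ together with \eqref{eq:k} gives
\[
\sum_{t=1}^h\log\frac{ew_t}n\ge\frac{(d-n)k}n.
\]
Set $\beta_t=\lceil\log(ew_t/n)\rceil$. These are positive integers with sum at least $P$, and $n2^{\beta_t+1}\le4ew_t<11w_t$.

\paragraph{The other checkpoints.}
Since $C_t$ depends only on $\alpha_1,\dots,\alpha_{t-1}$, we can define recursively
\[
\alpha_t=\lfloor\log(64w_t/C_t)\rfloor .
\]
Then $C_t2^{\alpha_t+1}\le128w_t$, and the total width is below $140w_t$. It remains to prove that every $\alpha_t$ is positive, or equivalently that $C_t\le32w_t$.

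Suppose that this first fails at $t$, and put
\[
m=w_t,\qquad X=\frac{dk}m,\qquad R=R_{t-1},\qquad\Sigma=\sum_{u<t}\log\frac{ew_u}m.
\]
From $32m<C_t\le4d$ we get $m<d/8$. For $u<t$ we have $w_u\ge C_u/32\ge C_t/32>m$. So this layer is a bottleneck, and its value $E_{h+1-t}$ is at most $E$. By \eqref{eq:k},
\begin{equation}\label{eq:big}
\Sigma\ge\frac{d-m}m\Big(k-\frac12\log\frac{d-n}{d-m}\Big)\ge\frac{7d}{8m}\Big(k-\frac12\log\frac87\Big)>\frac X2.
\end{equation}

On the other hand, $C_t>32m$ and $n\le m$ give $2dk/(R+2)>31m$. Consequently
\[
R<\frac{2X}{31}\qquad\text{and}\qquad n<\frac1{31}\cdot\frac{2dk}{R+2}.
\]
For $u<t$ we have $u-1\le R_{u-1}\le R$, and so
\[
C_u\le\frac{32}{31}\cdot\frac{2dk}{R_{u-1}+2}\le\frac{64dk}{31u}.
\]
The definition of $\alpha_u$ gives $w_u<2^{\alpha_u+1}C_u/64$. Therefore $ew_u/m\le2^{\alpha_u}Y/u$, where $Y=2eX/31$. Summing logarithms and using $Y^j/j!\le e^Y$,
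\[
\Sigma\le R+\log\frac{Y^{t-1}}{(t-1)!}\le R+Y\log e\le\frac{2(1+e\log e)}{31}X<\frac X2.
\]
This contradicts \eqref{eq:big}.\qed

\subsection{Proof of Lemma \ref{lem:flats}}

Let $c=d-m$, let $Z\sim\nu$, and let $S$ be the union of the flats. The distance from $Z$ to one flat is at most $r$ exactly when the projection of $Z$ onto the orthogonal complement of that flat lies in a certain ball of radius $r$. The unit ball of $\R^c$ has volume at most $(2\pi e/c)^{c/2}$. A union bound gives
\[
\Pr[\operatorname{dist}(Z,S)\le r]\le M\,2^{c/2}\Big(\frac{2\pi e}c\Big)^{c/2}r^c=\Big(\frac r{r_0}\Big)^c,
\qquad r_0=\sqrt{\frac c{4\pi e}}\,M^{-1/c}.
\]
Every coupling moves $Z$ into $S$, so
\[
W(\mu,\nu)\ge\mathbb E\operatorname{dist}(Z,S)\ge\int_0^{r_0}\big(1-(r/r_0)^c\big)\,\mathrm dr\ge\frac{r_0}2.
\]
The lemma follows from $2\sqrt{4\pi e}<12$.\qed

\subsection{Proof of Corollary \ref{cor:other}}

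(i) The lower bound is Theorem \ref{thm:sizelower}. For the upper bound, choose a continuous piecewise affine $g:\R\to\R$ with finitely many pieces that is within $\delta/3$ of the normal quantile function in $L^2[0,1]$. It is computed by one hidden layer of $O_\delta(1)$ nodes, and it is $K$-Lipschitz for some $K=K(\delta)\ge1$. Apply $g$ to every output of a generator for $U_d$ with relative error $\delta/(2K)$. The resulting error is at most
\[
\tfrac\delta2\sqrt{d-n}+\tfrac\delta3\sqrt d\le\delta\sqrt{d-n},
\]
and Theorem \ref{thm:sizeupper} gives the size.

(ii) For the lower bound, assume $D\ge8$. Choose a preimage of each point of $\{0,1\}^D$, and let the noise be uniform on these preimages. Group the output bits into $d=\lfloor D/4\rfloor$ blocks of four, read each block as a binary fraction, and add $1/32$. This changes only the last affine map. As in \eqref{eq:ideal}, the distance to $U_d$ is at most $\frac1{16}\sqrt{d/12}\le\frac1{30}\sqrt{d-1}$, so Theorem \ref{thm:sizelower} applies.

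For the upper bound, follow the proof of Theorem \ref{thm:warm} with $k=1$ and with $d$ the least power of two above $D$. In place of $T$, use the three-node $1$-gadget of Appendix \ref{app:check} with $\eta=2^{-D}$. It computes $y\mapsto y^{(1)}$ exactly on multiples of $2^{-D}$. The digits are $2x^{(p)}-x^{(p+1)}$ for $0\le p<D$.\qed

\subsection{Proof of Theorem \ref{thm:depth}}

Let $B=\frac{d-n}n\ln\frac1{12\delta}$, and let $k$, $P$ and $w_t$ be as in the proof of Theorem \ref{thm:sizeupper}. Note that $h\le B\le P$.

For the upper bound, put $w=\lceil n\delta^{-(d-n)/(nh)}\rceil$ and use the widths $\max\{w_t,w\}$ for $1\le t\le h$, counted from the output. A hidden bottleneck of width $m$ is still followed by at least $dk/m$ hidden layers, so its value is at most $\delta\sqrt{d-n}$. For the input,
\[
E_0\le\sqrt{d-n}\,(w/n)^{-nh/(d-n)}\le\delta\sqrt{d-n}.
\]
The widths sum to at most $hw+\sum_tw_t=O(G(\delta))$, and Theorem \ref{thm:upper} applies.

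For the lower bound, the first two terms of $G(15\delta)$ come from the output layer and Theorem \ref{thm:sizelower}. Suppose that $h'\le h$ hidden layers are wider than $n$. By \eqref{eq:bottle} at $m=n$, these satisfy $\sum\ln(en_j/n)\ge B$; in particular $h'\ge1$. The inequality of arithmetic and geometric means gives $N\ge(nh'/e)e^{B/h'}$. Since $xe^{B/x}$ is decreasing on $(0,B]$,
\[
N\ge\frac{nh}e\,(12\delta)^{-\frac{d-n}{nh}},
\]
which accounts for the third term.\qed

\subsection{Proof of Theorem \ref{thm:widths}}

Let $\psi(x)=\ln(ex)/x$ for $x\ge1$. This function is decreasing and satisfies $\psi(xy)\le\psi(x)\psi(y)$. Also, $1/\psi(e^u)=e^u/(1+u)$ is increasing and convex for $u\ge0$.

\paragraph{Upper bound.}
Let $k=\lceil\log(1/\delta)\rceil$ and $v_i=\lceil n\lambda^i\rceil$, so that $v_0=n$, $v_s=d$ and $1\le v_i/v_{i-1}\le2\lambda$. For $i=1,\dots,s$ in order, use
\[
\Big\lceil\frac{dk}{v_{i-1}\log(ev_i/v_{i-1})}\Big\rceil
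\]
layers of width $v_i$. A bottleneck of width $v_{i-1}$ is followed by all the layers of width $v_i$, and these alone bring its value down to at most $2^{-k}\sqrt{d-n}$. The hidden widths sum to at most $sd+sdk/\psi(2\lambda)$. Theorem \ref{thm:upper} now gives the bound, since multiplying by $140$ preserves the number of distinct widths.

\paragraph{Lower bound.}
Put $Q=\frac d2\ln\frac1{17\delta}>0$. As $12\sqrt2<17$, inequality \eqref{eq:bottle} implies
\begin{equation}\label{eq:psi}
\sum_{1\le j\le h:\;n_j>m}n_j\,\psi(n_j/m)\ge Q\qquad(n\le m\le d/2).
\end{equation}
In particular, some hidden width exceeds $d/2$. Now let $v_0=n$, and let $v_1<\dots<v_r$ be the hidden widths above $n$, up to and including the first that exceeds $d/2$. Put $\lambda_i=v_i/v_{i-1}$ for $i\le r$, and $\lambda_i=1$ for $r<i\le s$.

Let $I=\{i:\lambda_i\ge2\}$. For $i\in I$, apply \eqref{eq:psi} at $m=v_{i-1}$. Every hidden width above $v_{i-1}$ is at least $v_i$, so
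\[
\frac Q{\psi(\lambda_i)}\le\sum_{1\le j\le h:\;n_j\ge v_i}n_j\,\psi(n_j/v_i).
\]
Sum this over $I$. The numbers $v_i$ with $i\in I$ at least double from one to the next, so each $n_j$ receives a total coefficient of at most $\sum_{p\ge0}\psi(2^p)=2+2\ln2<4$. For $i\notin I$ we have $1/\psi(\lambda_i)\le2$. Since $\prod_i\lambda_i\ge d/(2n)$, Jensen's inequality yields
\[
4N+2sQ\ge Q\sum_{i=1}^s\frac1{\psi(\lambda_i)}\ge\frac{sQ}{\psi\big((d/2n)^{1/s}\big)}\ge\frac{sQ\lambda}{2\ln(e\lambda)}.
\]
Finally, $sQ\le N/\ln2$ by Theorem \ref{thm:sizelower} and $s\le\log(d/n)$. The left side is therefore $O(N)$.\qed

\subsection{Proof of Theorem \ref{thm:skip}}

(i) Let $k=\lceil\log(1/\delta)\rceil$ and $P=\lceil(d-n)k/n\rceil$. Apply $P$ successive $1$-gadgets to each input. With output skips, every position is available to the output, which can therefore compute the map $g$ of Appendix \ref{app:check}. After the steps are removed as before, there are $3nP\le3(d-n)k+3n$ hidden nodes.

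Conversely, a network of size $N$ with arbitrary forward connections has at most $2^N$ activation patterns, and it agrees with one affine map on each. Its range lies in $2^N$ flats of dimension $n$. Lemma \ref{lem:flats} gives $N\ge(d-n)\log(1/(12\delta))$, and $N\ge d$ always holds.

(ii) The upper bound is Theorem \ref{thm:sizeupper}. If $d\le16n$, then $d\ln(d/n)\le16(d-n)$, and the lower bound follows from (i).

Suppose that $d>16n$, and take an integer $m\in[n,d/4]$. Let $\ell\le h$ be the last layer with $n_\ell\le m$. The rest of the network reads only layer $\ell$ and the input, and we regard these as at most $2m$ free variables. A later layer of width $w>m$ cuts each cell in $\R^{2m}$ into at most
\[
\sum_{i\le2m}\binom wi\le\sum_{i\le2m}\binom{2w}i\le(ew/m)^{2m}
\]
cells. Apply Lemma \ref{lem:flats} with flats of dimension $2m\le d/2$. With $Q=\frac d2\ln\frac1{17\delta}$, this gives
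\[
2\sum_{1\le j\le h:\;n_j>m}m\ln\frac{en_j}m\ge Q.
\]
As in Lemma \ref{lem:bottle}, the inequality extends to real $m\in[n,d/4]$. Integrating against $\mathrm dm/m$ and using $\int_0^w\ln(ew/m)\,\mathrm dm=2w$, we obtain
\[
4N\ge Q\ln\frac d{4n}\ge\frac Q2\ln\frac dn,
\]
which is the required bound.\qed

\end{document}
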